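# THE OPTIMAL WORST-CASE RATE OF THE PROJECTED INERTIAL FORWARD-BACKWARD-FORWARD METHOD WITH PRESCRIBED INERTIA IN [0, 1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the relaxed inertial forward-backward-forward method of Kesornprom and Cholamjiak can solve a convex minimization problem. Each iteration ends with a projection onto a closed convex set that contains a solution. We optimize over both parameters of the adaptive stepsize, all prescribed inertial parameters in $[0,1]$, and all prescribed relaxation parameters in $[r,2]$, where $r\in(0,1/2]$ is fixed. The best worst-case objective error after $N$ iterations has exact order $N^{-3/2}$. The lower bound holds in $\mathbb R^7$, with a set that contains every solution. Without the projection, the order $N^{-2}$ is attained. With the projection but without the second forward step, the best order is $N^{-1}$ up to a logarithmic factor. If the inertial parameters tend to one, each of the two projected methods diverges on some problem in $\mathbb R^4$.

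**Keywords.** Convex minimization problem; Forward-backward-forward method; Inertial method; Lower bound; Projection.

## 1. Introduction

Let $H$ be a real Hilbert space. Suppose that $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient and that $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. We consider the problem

$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1.1}$$

with solution set $S\neq\emptyset$ and optimal value $F^*$. The forward-backward (FB) method [1] can be accelerated by the inertial technique of Nesterov [2]. Beck and Teboulle [3] showed that the scheme

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\lambda g}(w_n-\lambda\nabla f(w_n))$$

has error $O(n^{-2})$ for $\lambda=1/L$ and suitable $\theta_n\to1$.

Tseng [4] introduced the forward-backward-forward (FBF) method

$$y_n=\operatorname{prox}_{\lambda g}(x_n-\lambda\nabla f(x_n)),\qquad x_{n+1}=P_\Omega\big(y_n-\lambda(\nabla f(y_n)-\nabla f(x_n))\big),$$

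where the closed convex set $\Omega$ is known to contain a solution. Such a priori information is also used in primal-dual methods [5]. Inertial and relaxed FBF methods for monotone inclusions were studied by Boţ, Sedlmayer and Vuong [6], who use an adaptive stepsize, and by Alves and Marcavillaca [7], who obtain ergodic $O(1/n)$ rates.

Kesornprom and Cholamjiak [8] combined inertia, relaxation, the adaptive stepsize and the final projection in one method for (1.1). They proved weak convergence when $\sum\theta_n<\infty$ and the relaxation parameters satisfy $0<\liminf\rho_n\le\limsup\rho_n<1$. Their proof uses $S\subset\Omega$. They also reported that the method outperforms projected FB methods in image inpainting.

These conditions do not restrict any finite number of iterations, so they leave open whether the method can be tuned to reach Nesterov's rate. The projection seems harmless, since it never increases the distance to a solution in $\Omega$. Indeed, Bello Cruz and Nghia [9] keep the rate $O(n^{-2})$ when the extrapolated point is projected onto $\operatorname{dom}g$. The second forward step, on the other hand, seems unnecessary for (1.1).

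We show that both steps change the best possible rate. For prescribed $\theta_n\in[0,1]$ and $\rho_n\in[r,2]$, which may depend on the number $N$ of iterations, the optimal worst-case error of the method of [8] has order $N^{-3/2}$. Deleting the projection improves it to $O(N^{-2})$. Deleting the second forward step worsens it to between $c/(N\log(N+2))$ and $C/N$. The lower bounds cover arbitrary nonmonotone sequences, and hence every restart pattern fixed in advance.

We know of no earlier result on the rate lost through this projection. The closest lower bounds concern the heavy-ball method, with constant parameters [10] or predetermined ones [11]. Our upper bound combines the estimate of [3] with the view of FBF as an inexact proximal step [12] and the inexact oracles of Devolder, Glineur and Nesterov [13]. It is known that nonconservative forces can destabilize Nesterov's dynamics; see Ochoa, Abdelgalil and Poveda [14]. We show that the projection creates such a force within convex minimization. We then show how to trigger the instability at a chosen iteration and turn it into an error that the remaining iterations cannot remove.

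## 2. Basic Definitions and Lemmas

We regard $\mathbb C$ as a real Hilbert space with $\langle\xi,\chi\rangle=\operatorname{Re}(\bar\xi\chi)$, and write $\Delta a_n=a_n-a_{n-1}$ for any sequence. The indicator function of a set $\Gamma$ is $\iota_\Gamma$. Throughout, $r\in(0,1/2]$ is fixed and $\gamma=10^{-4}$. The letters $c,C$ denote positive constants that depend only on $r$.

**Definition 2.1.** A *schedule* consists of numbers $\lambda_1>0$ and $\mu\in(0,1)$ and sequences $\{\theta_n\}\subset[0,1]$ and $\{\rho_n\}\subset[r,2]$. It may depend on $L$ and $N$, but not on the iterates.

**Lemma 2.1.** [15] *For $x,y\in H$, $\lambda>0$ and a nonempty closed convex set $\Omega$, the following hold:*

1. $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$;
2. $y=\operatorname{prox}_{\lambda g}(x)$ *if and only if* $x-y\in\lambda\partial g(y)$;
3. $\langle x-P_\Omega x,z-P_\Omega x\rangle\le0$ *for all* $z\in\Omega$.

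The lower bounds rest on the complex recurrence

$$\xi_{n+1}=\sigma_n(1-\rho_n\zeta)(\xi_n+\theta_n\Delta\xi_n),\qquad \sigma_n\in[1-r/8,1].\tag{2.1}$$

Here $\theta_n,\rho_n$ come from a schedule and, for an integer $m\ge100$,

$$\zeta=a-ib,\qquad a>0,\qquad |\zeta|\le\frac{\gamma}{m^2},\qquad b\ge\frac{512}{rm^3}.\tag{2.2}$$

We measure its growth by a corrected angular momentum $J_n$ and a size $E_n$:

$$J_n=\operatorname{Im}(\bar\xi_{n-1}\xi_n)+b(|\xi_n|^2-|\xi_{n-1}|^2),\qquad E_n=|\xi_n|+m|\Delta\xi_n|.$$

A block $B=\{n,\dots,n+m-1\}$ is called *good* if $\sum_{j\in B}(1-\theta_j)\le\gamma$ and $\sum_{j\in B}(1-\sigma_j)\le\gamma/m$.

**Lemma 2.2.** *Assume (2.1) and (2.2). Let $B$ be the block starting at $n$, and put $\Pi=\prod_{j\in B}\theta_j\sigma_j$.*

*(i) We have $J_{n+1}\ge\theta_n\sigma_n(1-\rho_na)J_n+\frac{rb}4|\xi_n|^2$.*

*(ii) If $B$ is good, then $|\Delta\xi_{n+j}-\Delta\xi_n|\le E_n/(100m)$ for $0\le j\le m$.*

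*(iii) If $J_n\ge0$, then $J_{n+m}\ge e^{-1/m}\Pi J_n$. If, in addition, $B$ is good, then*

$$J_{n+m}\ge e^{2/m}\Pi J_n\qquad\text{and}\qquad J_n\le\frac{32}{m}\max_{j\in B}|\xi_j|^2.$$

*Proof.* (i) We omit the index $n$ from the parameters. Put $\xi=\xi_n$, $d=\Delta\xi_n$, $w=\xi+\theta d$, $\beta=\sigma(1-\rho a)\in[\frac12,1]$ and $I_n=|\xi_n|^2-|\xi_{n-1}|^2$. Then

$$\operatorname{Im}(\bar\xi_n\xi_{n+1})=\beta\theta\operatorname{Im}(\bar\xi_{n-1}\xi_n)+\frac{\sigma\rho b}2\big(|\xi|^2+|w|^2-\theta^2|d|^2\big).$$

Since $|\xi_{n+1}|\ge\beta|w|$ and $|w|^2=|\xi|^2+\theta I_n+\theta(1+\theta)|d|^2$, we also have

$$I_{n+1}-\beta\theta I_n\ge-(1-\beta)(|\xi|^2+|w|^2)+\theta^2|d|^2.$$

As $\sigma\rho\le2$, it follows that

$$J_{n+1}-\beta\theta J_n\ge b\big[\sigma\rho(\tfrac12-a)-(1-\sigma)\big](|\xi|^2+|w|^2).$$

The bracket is at least $r/4$.

(ii) From (2.1),

$$|\Delta\xi_{l+1}-\Delta\xi_l|\le(1-\theta_l)|\Delta\xi_l|+(1-\sigma_l+2|\zeta|)\,|\xi_l+\theta_l\Delta\xi_l|.$$

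Suppose that the claim holds up to some $j<m$. Then $|\Delta\xi_l|\le2E_n/m$ and $|\xi_l+\theta_l\Delta\xi_l|\le3E_n$ for $n\le l\le n+j$. Summation gives $|\Delta\xi_{n+j+1}-\Delta\xi_n|\le11\gamma E_n/m$, which closes the induction.

(iii) Since $\prod_{j\in B}(1-\rho_ja)\ge1-2\gamma/m\ge e^{-1/m}$, part (i) gives

$$J_{n+m}\ge e^{-1/m}\Pi\Big(J_n+\frac{rb}4\sum_{j\in B}|\xi_j|^2\Big).\tag{2.3}$$

This proves the first assertion. Now let $B$ be good. From $E_n\le|\xi+\frac{m-1}2d|+\frac32m|d|$ and the Cauchy–Schwarz inequality,

$$\frac1m\sum_{j=0}^{m-1}|\xi+jd|^2=\Big|\xi+\frac{m-1}2d\Big|^2+\frac{m^2-1}{12}|d|^2\ge\frac{E_n^2}{37}.$$

By (ii), $|\xi_{n+j}-\xi-jd|\le E_n/100$. Moreover, $J_n\le2|\xi||d|\le E_n^2/(2m)$. Hence

$$\sum_{j\in B}|\xi_j|^2\ge\frac{mE_n^2}{64}\ge\frac{m^2J_n}{32},$$

which gives the upper bound for $J_n$. The growth estimate follows from (2.3), because $1+rbm^2/128\ge1+4/m\ge e^{3/m}$. □

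## 3. Main Results

We treat two methods together, indexed by the number $k\in\{1,2\}$ of forward steps. The case $k=2$ is Algorithm 3.1 of [8], and $k=1$ is its FB counterpart.

**Algorithm 3.1.** Projected relaxed inertial method with $k$ forward steps.

**Initialization:** Take a schedule, points $x_0=x_1\in H$, and a closed convex set $\Omega$ with $S\cap\Omega\ne\emptyset$. Repeat the following steps for $n\ge1$.

**Step 1.** Extrapolate: $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Apply the splitting:

$$\begin{aligned}y_n&=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\\ v_n&=w_n-y_n-(k-1)\lambda_n(\nabla f(w_n)-\nabla f(y_n)),\\ z_n&=w_n-\rho_nv_n.\end{aligned}$$

**Step 3.** Project: $x_{n+1}=P_\Omega(z_n)$.

**Step 4.** Update the stepsize, reading the quotient as $+\infty$ if its denominator vanishes:

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|y_n-w_n\|}{\|\nabla f(y_n)-\nabla f(w_n)\|}\Big\}.$$

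We put

$$\varepsilon=\min\{\lambda_1L,\mu\}\in(0,1),\qquad R=\operatorname{dist}(x_1,S\cap\Omega).$$

The quotient in Step 4 is at least $\mu/L$. Hence $\lambda_n\ge\varepsilon/L$, and the stepsize stays constant once $\lambda_n\le\mu/L$. The iterates do not change if $f$ and $g$ are multiplied by a positive number and $\lambda_1$ is divided by it. We state upper bounds at $y_n$, since $x_n$ need not belong to $\operatorname{dom}g$.

**Theorem 3.1.** *Let $0<\varepsilon\le1/12$ and $\delta=3\varepsilon^k$. Choose $\lambda_1=\varepsilon/L$, $\mu=\varepsilon$, $\rho_n=1/2$, $\theta_1=0$ and*

$$\theta_{n+1}=\frac{t_n-1}{t_{n+1}},\qquad t_n=\min\Big\{\frac{n+3}4,\frac1{4\delta}\Big\}.$$

*Then, for every $N\ge1$,*

$$\min_{1\le n\le N}F(y_n)-F^*\le96LR^2\,\frac{1+\varepsilon^kN}{\varepsilon N^2}.\tag{3.1}$$

*If $\varepsilon^kN\le1/12$, then*

$$F(y_N)-F^*\le\frac{22LR^2}{\varepsilon N^2}.\tag{3.2}$$

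*If $\Omega=H$ and $t_n=(n+3)/4$ is used instead, then (3.2) holds for all $N$.*

*Proof.* After rescaling, we may assume that $\lambda_n=1$, $L=\varepsilon$ and $F^*=0$. Put $d_n=w_n-y_n$. Let $e_n=\frac\varepsilon2\|d_n\|^2$ if $k=1$ and $e_n=0$ if $k=2$. By Lemma 2.1,

$$F(y)\ge F(y_n)-e_n+\langle v_n,y-y_n\rangle\qquad(y\in H).$$

Hence the convex function $\varphi(x)=\min_y\{F(y)+\frac12\|x-y\|^2\}$ has the affine minorant

$$l_n(x)=F(y_n)-e_n+\langle v_n,x-y_n\rangle-\tfrac12\|v_n\|^2.$$

Set $\Psi_n=F(y_n)+\frac12\|x_{n+1}-y_n\|^2$ and $h_n=\|x_{n+1}-w_n\|$. Then $\Psi_n$ dominates both $F(y_n)$ and $\varphi(x_{n+1})$, and $\|d_n\|\le h_n+\sqrt{2\Psi_n}$. Moreover,

$$\Psi_n-l_n(x_{n+1})=e_n+\tfrac12\|x_{n+1}-y_n-v_n\|^2\le e_n+\tfrac12\big(h_n+(k-1)\varepsilon\|d_n\|\big)^2.\tag{3.3}$$

For $k=1$ the right side is at most $(\frac12+\varepsilon)h_n^2+2\varepsilon\Psi_n$. For $k=2$ it is at most $\frac34(1+\varepsilon)^2h_n^2+3\varepsilon^2\Psi_n$. In both cases it is at most $h_n^2+\delta\Psi_n$.

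The point $x_{n+1}$ minimizes $l_n+\|\cdot-w_n\|^2$ over $\Omega$. Therefore

$$(1-\delta)\Psi_n+\|x-x_{n+1}\|^2\le\varphi(x)+\|x-w_n\|^2\qquad(x\in\Omega).$$

Let $x^*=P_{S\cap\Omega}(x_1)$ and take $x=(1-1/t_n)x_n+x^*/t_n$. This point lies in $\Omega$ also for $n=1$, since $t_1=1$. With $p_1=x_1-x^*$, $p_{n+1}=t_nx_{n+1}-(t_n-1)x_n-x^*$ and $\Psi_0=0$, we obtain

$$(1-\delta)t_n^2\Psi_n+\|p_{n+1}\|^2\le t_n(t_n-1)\Psi_{n-1}+\|p_n\|^2.\tag{3.4}$$

Since $\delta t_n\le\frac14$ and $t_{n+1}\le t_n+\frac14$, we have $(1-\delta)t_n^2\ge t_{n+1}(t_{n+1}-1)+t_n/4$. Summing (3.4) gives

$$\frac14\sum_{n<N}t_n\Psi_n+\frac34t_N^2\Psi_N\le R^2.$$

Now (3.1) follows from $\sum_{n\le N}t_n\ge Nt_N/2$ and $1/t_N\le4/N+4\delta$. If $\varepsilon^kN\le1/12$, then $t_N=(N+3)/4$, and (3.2) follows.

Finally, if $\Omega=H$, then $\|v_n\|=2h_n$, so $\|d_n\|\le2h_n/(1-\varepsilon)\le3h_n$. The right side of (3.3) is then at most $h_n^2$, and the argument applies with $\delta=0$. □

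For the lower bounds, we first realize the recurrence (2.1) by a convex problem.

**Lemma 3.1.** *Let $k\in\{1,2\}$ and $\varepsilon\in(0,1)$. There exist an integer $m\ge100$ with $\varepsilon^{-k}\le m^2\le C\varepsilon^{-k}$, a number $\zeta$ satisfying (2.2), a real two-dimensional subspace $\Gamma\subset\mathbb C^2$, and a convex function $f_0\ge0$ on $\mathbb C^2$ with $\varepsilon$-Lipschitz gradient, such that:*

*(i) $f_0+\iota_\Gamma$ vanishes exactly at the origin;*

*(ii) for $f=f_0$, $g=\iota_\Gamma$, $\lambda_n=1$ and $w_n=(\xi,0)$, the first component of $v_n$ is $\zeta\xi$.*

*For $k=1$, the function $f_0$ is quadratic.*

*Proof.* The function

$$G(p,\chi)=\frac{\operatorname{Im}(p^2\bar\chi^2)}{|p|^2+|\chi|^2},\qquad G(0,0)=0,$$

is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz continuous. Fix an absolute constant $\kappa\in(0,1]$ such that $\kappa\nabla G$ is $\frac12$-Lipschitz. Put

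$$m=\Big\lceil\frac{10^8}{\kappa r}\,\varepsilon^{-k/2}\Big\rceil,\qquad\omega=\frac1{200m},\qquad\beta=\frac\varepsilon2,\qquad\Gamma=\{(\xi,\omega\xi):\xi\in\mathbb C\}.$$

The first component of $P_\Gamma(\xi,\chi)$ is $(\xi+\omega\chi)/(1+\omega^2)$. Write $y_n=(\xi',\omega\xi')$.

For $k=1$, let $f_0(\xi,\chi)=\frac12|\sqrt\beta\,\chi-i\omega\xi|^2$. Its gradient has Lipschitz constant $\beta+\omega^2\le\varepsilon$, and $\nabla f_0(\xi,0)=(\omega^2\xi,-i\sqrt\beta\,\omega\xi)$. Hence

$$\xi'=\frac{1-\omega^2+i\sqrt\beta\,\omega^2}{1+\omega^2}\,\xi,\qquad\zeta=\frac{\omega^2(2-i\sqrt\beta)}{1+\omega^2}.$$

For $k=2$, let

$$f_0(\xi,\chi)=\beta\big[\tfrac12(\omega^2|\xi|^2+|\chi|^2)-\kappa G(\omega\xi,\chi)\big].$$

This function is strongly convex, has its minimum at the origin, and has a $\frac32\beta$-Lipschitz gradient. Direct differentiation gives $\nabla G(p,0)=0$ and $\nabla G(p,p)=(ip,-ip)$. Thus $\nabla f_0(\xi,0)=(\beta\omega^2\xi,0)$, and the first component of $\nabla f_0(y_n)$ is $\beta\omega^2(1-i\kappa)\xi'$. Hence

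$$\xi'=\frac{1-\beta\omega^2}{1+\omega^2}\,\xi,\qquad\zeta=\frac{\omega^2(1-\beta\omega^2)(1+\beta-i\kappa\beta)}{1+\omega^2}.$$

In both cases (i) holds, $a>0$, $|\zeta|\le3\omega^2$ and $b\ge\frac\kappa4\varepsilon^{k/2}\omega^2$. The choice of $m$ and $\omega$ gives (2.2). □

**Theorem 3.2.** *There is $c>0$ with the following property. Let $k\in\{1,2\}$ and $L>0$, and let a schedule satisfy $\liminf\theta_n>1-c\varepsilon^k$. Then there are a problem (1.1) in $\mathbb R^4$ with $S=\{0\}$ and a plane $\Omega$ through the origin such that, for every $x_1\in\Omega\setminus\{0\}$,*

$$\limsup_{n\to\infty}\|x_n\|^{1/n}>1\qquad\text{and}\qquad\limsup_{n\to\infty}F(y_n)=+\infty.$$

*Proof.* Take $f=f_0/\lambda_1$, $g=\iota_\Gamma$ and $\Omega=\mathbb C\times\{0\}$. The gradient of $f$ is Lipschitz with constant $\min\{L,\mu/\lambda_1\}$, so the stepsize is constant. By Lemma 3.1, $x_n=(\xi_n,0)$ obeys (2.1) with $\sigma_n=1$.

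We have $J_1=0$ and $\xi_1\ne0$, and $J_n>0$ implies $\xi_n\ne0$. Lemma 2.2(i) therefore gives $J_n>0$ for all $n\ge2$. Choose $c$ so that $c\varepsilon^k\le\gamma/m^2$. Every sufficiently late block is then good and has $\Pi\ge e^{-1/m}$. By Lemma 2.2(iii), $J_{n+m}\ge e^{1/m}J_n$ for large $n$, and the maxima of $|\xi_j|$ over consecutive blocks grow exponentially. Finally, $|\xi_{n+1}|\le2\|w_n\|$, and $F(y_n)$ is a fixed positive multiple of $\|w_n\|^2$. □

In particular, FISTA followed by a projection onto a subspace containing the solution can diverge on a linearly constrained least squares problem, however small its stepsize.

A general schedule might damp this instability first and accelerate afterwards. The next theorem, which is our main result, covers such schedules too.

**Theorem 3.3.** *Let $k\in\{1,2\}$, $L>0$ and $N\ge1$. For every schedule there are a problem (1.1) in $\mathbb R^7$, a closed convex set $\Omega\supset S$ and a point $x_1\notin S$ such that*

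$$F(x)-F^*\ge\frac{cLR^2}{1+\varepsilon N^2}\cdot\frac{1+\varepsilon^kN}{\log(2+\varepsilon^kN)}\tag{3.5}$$

*for every $x$ in the convex hull of $x_1,\dots,x_{N+1},y_1,\dots,y_N$.*

In the proof, a coordinate $s$ slides down a linear slope while the oscillator of Lemma 3.1 rests at zero. If $s$ ever becomes fast, the inertia must have been close to one for a long time. During that time, four faces of $\Omega$ start the oscillator. Its amplitude then grows until a conical face pushes $s$ back up the slope.

*Proof.* If $\lambda_1L\in(2/3,4/3)$, replace $L$ by $L/2$. This changes the right side of (3.5) only by a bounded factor, so we may assume $|1-\lambda_1L|\ge1/3$. After rescaling, we may also assume $L=\varepsilon$, that is, $\min\{\lambda_1,\mu/\varepsilon\}=1$. Take $m,\zeta,f_0,\Gamma$ from Lemma 3.1.

If $\varepsilon^kN\le1$, put $T=N+4+1/(\varepsilon N)$. Otherwise put

$$K=\lceil C_1\log(2+\varepsilon^kN)\rceil,\qquad\ell=3Km^2,\qquad T=4\ell/\gamma,$$

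where $C_1\ge1/(\gamma r)$ depends only on $r$ and is fixed at the end. Let $A=NT$. In both cases,

$$\max\Big\{4,\frac1\varepsilon\Big\}\le A\le\frac{C(1+\varepsilon N^2)\log(2+\varepsilon^kN)}{\varepsilon(1+\varepsilon^kN)}.$$

It therefore suffices to construct a problem with $R^2\le416A^2$ and $F-F^*\ge A$ on the convex hull in question.

**Step 1. The problem.** On the space of points $(s,u,\xi,\chi,q)\in\mathbb R^2\times\mathbb C^2\times\mathbb R$, define

$$f=f_0(\xi,\chi)+\frac\varepsilon2q^2,\qquad g=\iota_\Gamma(\xi,\chi)+\max\Big\{0,\ |s|-q,\ A-\frac u{16}-q\Big\}.$$

Then $F^*=0$, $S=\{(0,u,0,0,0):u\ge16A\}$, and

$$F\ge s-\frac1{2\varepsilon}.\tag{3.6}$$

Let $x_1=(4A,0,0,0,4A/(1-\lambda_1\varepsilon))$, so that $\operatorname{dist}(x_1,S)^2\le416A^2$. Denote the first three components of $x_n$ by $X_n=(s_n,u_n,\xi_n)$, and those of $z_n$ by $\hat X_n=(\hat s_n,\hat u_n,\hat\xi_n)$.

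We shall take $\Omega=D\times\{(0,0)\}$. The set $D\subset\mathbb R^2\times\mathbb C$ will be closed, convex and stable under increasing $s$ or $u$. It will contain $X_1$ and $(0,16A,0)$, so that $S\subset\Omega$.

The first forward step changes only $q$, to the value $4A$. At the resulting point $g$ takes its minimum value $0$, so this point is $y_1$. Hence $X_2=X_1$ and $\lambda_2=\min\{\lambda_1,\mu/\varepsilon\}=1$. Consequently $\lambda_n=1$ for all $n\ge2$.

By Lemmas 2.1(2) and 3.1, $X_{n+1}=P_D\hat X_n$, where

$$\hat X_n=\big(s_n+\theta_n\Delta s_n-\phi_n,\ \ u_n+\theta_n\Delta u_n+\psi_n,\ \ (1-\rho_n\zeta)(\xi_n+\theta_n\Delta\xi_n)\big).\tag{3.7}$$

Here $\phi_1=\psi_1=0$. For $n\ge2$, the pair $(\phi_n,-\psi_n)/\rho_n$ is the $(s,u)$-part of a subgradient of $g$ at $y_n$. Thus $|\phi_n|\le2$ and $\psi_n\ge0$.

**Step 2. Reduction to one estimate.** By Lemma 2.1(3), the projection never decreases $s$ or $u$. Put

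$$\pi_n=s_{n+1}-\hat s_n\ge0,\qquad\tau_1=0,\qquad\tau_{n+1}=\theta_n\tau_n+1,\qquad U_n=s_n-4A+2\sum_{j=1}^n\tau_j.$$

Then $U_0=U_1=0$, and (3.7) gives inductively

$$\Delta u_{n+1}\ge\theta_n\Delta u_n\ge0,\qquad\Delta U_{n+1}\ge\theta_n\Delta U_n+\pi_n\ge0.\tag{3.8}$$

In particular, $\Delta s_n\ge-2\tau_n$. The $s$-coordinate $\tilde s_n$ of $w_n$ therefore satisfies

$$\tilde s_n\ge4A+U_n-2\sum_{j=1}^n\tau_j-2\tau_n.\tag{3.9}$$

It is enough to arrange that $\tilde s_n\ge2A$ for all $n\le N$. Indeed, $x_{n+1}$ and $y_n$ then have $s$-coordinate at least $2A-2$, and (3.6) gives $F\ge A$ on the convex hull.

Let $n^*$ be the first $n\le N$ with $\tau_n>T-1$, and let $n^*=N$ if there is none. For $n\le n^*$ we have $\tau_n\le T$, and so $\tilde s_n\ge2A$ by (3.9). If $n^*=N$, we take $D=\mathbb R^2\times\mathbb C$ and are done.

Assume from now on that $n^*<N$. Since $\tau_n\le n-1$, we have $T<N$, so $\varepsilon^kN>1$ and $T=4\ell/\gamma$. By (3.9) and the monotonicity of $U_n$, it remains to construct $D$ such that

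$$U_{n^*}\ge2N^2.\tag{3.10}$$

For $n\le n^*$, the point $y_n$ has $s\ge2A-1>A$ and $u\ge0$. Only the pieces $0$ and $s-q$ of the maximum can therefore be active there. If also $n\ge3$, then $w_n$ has $q=0$, so $y_n$ has $q\le1$ and only $s-q$ is active. Thus

$$\psi_n=0,\quad\phi_n\ge0\quad(n\le n^*),\qquad\phi_n=\rho_n\quad(3\le n\le n^*).\tag{3.11}$$

The estimates (3.8), (3.9) and (3.11) remain valid if $D$ varies with $n\ge2$ among closed convex sets stable under increasing $s$ or $u$.

**Step 3. An interval of high inertia.** Let $n_0$ be the least index such that $\tau_n\ge T/2$ for $n_0\le n\le n^*$. Since $\tau_n$ increases by at most one per step, we have $n_0\ge3$, $\tau_{n_0}<T/2+1$ and $n^*-n_0\ge T/2-2\ge\ell$. Summing $\tau_{n+1}-\tau_n=1-(1-\theta_n)\tau_n$ gives

$$\sum_{n=n_0}^{n^*-1}(1-\theta_n)\le\frac{2(n^*-n_0)}T.$$

The range of summation contains at least $(n^*-n_0)/(2\ell)$ disjoint intervals of length $\ell$. One of them, say $[n_1,n_1+\ell)$, satisfies

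$$\sum_{n=n_1}^{n_1+\ell-1}(1-\theta_n)\le\frac{4\ell}T=\gamma.\tag{3.12}$$

Put

$$n_2=n_1+1,\quad n_3=n_1+m,\quad n_4=n_3+1,\quad n_5=n_4+m,\quad n_6=n_4+Km^2.$$

Then $n_6+Km^2\le n_1+\ell\le n^*$.

**Step 4. Starting the oscillator.** We first define an orbit up to the index $n_5$. Step 5 will show that a single set $D$ produces it.

For $n<n_1$, let $X_{n+1}=\hat X_n$. Then $u_n=\xi_n=0$ and $\Delta s_n\le0$ for $n\le n_1$. By (3.11), the number $V=s_{n_1}-\hat s_{n_1}$ lies between $r(\tau_{n_1+1}-2)$ and $2\tau_{n_1+1}$. Hence

$$rT/4\le V\le2T.$$

Set

$$Q=\frac{6N^2}m,\qquad\eta=\frac{mV}{100Q}.$$

Since $T<N$ and $K\ge1/(\gamma r)$, we have $\eta\le m^2/(300T)\le\gamma r$. In particular, $4\eta T\le V$.

Let $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(1,0,i,0)$. For $j=1,2,3,4$ in turn, define

$$\nu_j=(j,1,\eta\alpha_j),\qquad D_j=\{X:\langle\nu_j,X-X_{n_j}\rangle\ge0\},$$

and put $X_{n+1}=P_{D_j}\hat X_n$ for $n_j\le n<n_{j+1}$. We claim that

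$$\langle\nu_j,\Delta X_{n+1}\rangle=0,\qquad|\Delta\xi_{n+1}|\le4\eta T\qquad(n_j\le n<n_{j+1}).\tag{3.13}$$

*The case $j=1$.* Here $\hat X_{n_1}-X_{n_1}=(-V,0,0)$, and the projection adds $V\nu_1/(2+\eta^2)$. Thus (3.13) holds, with

$$\xi_{n_2}=\Delta\xi_{n_2}=W:=\frac{\eta V}{2+\eta^2}\in\Big[\frac{\eta V}3,\eta T\Big].$$

Moreover, $\Delta u_{n_2}\ge V/3$. By (3.8) and (3.12), for this orbit and for its later continuation,

$$\Delta u_n\ge V/4\qquad(n_2\le n\le n_1+\ell).\tag{3.14}$$

Whenever (3.13) holds at a step, (3.14) gives $\Delta s_{n+1}\le-(V/4-\eta V)/4\le-V/20$. Also, $\langle\nu_l,\Delta X_{n+1}\rangle$ differs from $(l-j)\Delta s_{n+1}$ by at most $2\eta V$. At such a step, therefore,

$$\langle\nu_l,\Delta X_{n+1}\rangle>0\quad(l<j),\qquad\langle\nu_l,\Delta X_{n+1}\rangle<0\quad(l>j).\tag{3.15}$$

*The case $j=2$.* By (3.15) and induction,

$$\langle\nu_2,\hat X_n-X_n\rangle=\theta_n\langle\nu_2,\Delta X_n\rangle-2\rho_n<0\qquad(n_2\le n<n_3).$$

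So the orbit stays on the boundary of $D_2$. These projections do not alter $\xi$. Apply Lemma 2.2(ii) with $\sigma_n=1$ and $E_{n_2}\le2mW$. It shows that $\Delta\xi_n$ for $n_2\le n\le n_3$, and also $\hat\xi_{n_3}-\xi_{n_3}$, lie within $W/50$ of $W$. This proves (3.13) and gives

$$\operatorname{Re}\xi_{n_3}\ge0.98\,mW,\qquad|\hat\xi_{n_3}|\le2mW.$$

*The case $j=3$.* Since $2\Delta s_{n_3}+\Delta u_{n_3}=0$ and $-2T\le\Delta s_{n_3}\le-V/20$,

$$\langle\nu_3,\hat X_{n_3}-X_{n_3}\rangle=\theta_{n_3}\Delta s_{n_3}-3\rho_{n_3}+\eta\operatorname{Im}(\hat\xi_{n_3}-\xi_{n_3})\in\Big[-3T,-\frac V{25}\Big].$$

Hence $X_{n_4}$ lies on the boundary of $D_3$, and $\xi_{n_4}=\hat\xi_{n_3}+iW'$ with $\eta V/300\le W'\le\eta T$. Thus (3.13) holds, with $|\Delta\xi_{n_4}|\le3\eta T$.

*The case $j=4$.* As for $j=2$, the orbit stays on the boundary of $D_4$ and the projections do not alter $\xi$. All increments of $\xi$ up to $n_4$ have modulus at most $3\eta T$, so $E_{n_4}\le7m\eta T$. Lemma 2.2(ii) completes the proof of (3.13).

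We also need the angular momentum created by the two impulses. Since $J_{n_2}\ge0$, Lemma 2.2(i) shows that $J_{n_4}$ would be nonnegative if $\xi_{n_4}$ were replaced by $\hat\xi_{n_3}$. Therefore

$$J_{n_4}\ge W'\operatorname{Re}\xi_{n_3}-2bW'|\hat\xi_{n_3}|\ge0.9\,mWW'\ge\frac{m\eta^2V^2}{1000}.\tag{3.16}$$

**Step 5. The set $D$.** Define

$$D=D_1\cap D_2\cap D_3\cap D_4\cap\{(s,u,\xi):|\xi|\le Q+s/m\}.$$

By (3.13), (3.15) and the description of the orbit before $n_1$, the sequence $\langle\nu_l,X_n\rangle$ is nonincreasing up to $n_l$ and nondecreasing from $n_l$ to $n_5$. Hence $X_n\in D_l$ for all $l$ and all $n\le n_5$. For these $n$ we also have $s_n\ge0$ and

$$|\xi_n|\le4(2m+1)\eta T\le mT\le Q.$$

So the whole orbit of Step 4 lies in $D$. A projection onto a superset of $D$ that lands in $D$ is the projection onto $D$. Thus this orbit is the orbit of Algorithm 3.1 up to $n_5$.

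The set $D$ is closed, convex and stable under increasing $s$ or $u$. It contains $X_1$, and it contains $(0,16A,0)$ because $\langle\nu_j,(0,16A,0)-X_1\rangle=(16-4j)A\ge0$. All requirements of Step 1 are met.

**Step 6. Proof of (3.10).** Suppose that $U_{n^*}<2N^2$. For $n\le n^*$, we then have $0\le s_n\le4A+2N^2\le6N^2$, and hence

$$|\xi_n|\le2Q.\tag{3.17}$$

Let $j\le3$ and $n_5\le n\le n_6$. We have $\nu_j=\frac j4\nu_4+(0,1-\frac j4,\eta\alpha_j)$, $X_{n_4}\in D_j$ and $X_n\in D_4$. Together with (3.14) and (3.17), this gives

$$\langle\nu_j,X_n-X_{n_j}\rangle\ge\frac{u_n-u_{n_4}}4-4\eta Q\ge\frac{mV}{16}-\frac{mV}{25}>0.$$

So only $D_4$ and the cone can be active at these points.

For $n_4\le n<n_6$, Step 4 and the optimality conditions of the projection now give

$$X_{n+1}-\hat X_n=p_n'\nu_4+p_n\Big(\frac1m,\ 0,\ -\frac{\xi_{n+1}}{|\xi_{n+1}|}\Big),\qquad p_n,p_n'\ge0.$$

The multipliers exist because increasing $s$ makes every constraint strict. The last term is present only when the cone is active, in which case $|\xi_{n+1}|\ge Q$. Therefore $\xi_{n+1}=\sigma_n\hat\xi_n$ with $0\le1-\sigma_n\le p_n/Q$, and $\pi_n\ge Q(1-\sigma_n)/m$.

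By (3.8) and (3.12), each of the $Km^2$ increments of $U$ following $n_6$ is at least $\frac12\sum_{n=n_4}^{n_6-1}\pi_n$. Hence

$$2N^2>U_{n^*}\ge3KN^2\sum_{n=n_4}^{n_6-1}(1-\sigma_n).$$

The last sum is thus at most $1/K\le\gamma r$. In particular, (2.1) holds on $[n_4,n_6)$.

Divide this interval into $Km$ blocks of length $m$. By (3.12) and the bound just obtained, at most $m$ blocks fail to be good, and the product of all factors $\theta_n\sigma_n$ is at least $1/2$. Let $n$ be the first index of the last good block. At least $(K-2)m$ good blocks precede it. By Lemma 2.2(iii), (3.16) and (3.17),

$$\frac12e^{2K-5}\,\frac{m\eta^2V^2}{1000}\le J_n\le\frac{128Q^2}m.$$

Using the definitions of $\eta$ and $Q$, together with $V\ge rT/4$ and $T\ge m^2\ge\varepsilon^{-k}$, we obtain

$$e^{2K}\le C\Big(\frac Q{mV}\Big)^4\le C'\Big(\frac N{m^2}\Big)^8\le C'(\varepsilon^kN)^8.$$

Here $C'$ depends on $r$ but not on $C_1$. For $C_1$ sufficiently large, this contradicts the definition of $K$. Hence (3.10) holds, and the theorem follows. □

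## 4. Comparison of the Methods

Define the optimal worst-case error of Algorithm 3.1 by

$$\mathcal E_k(N)=\inf_{\text{schedules}}\ \sup\ \frac{F(y_N)-F^*}{LR^2}.$$

The supremum runs over all Hilbert spaces, all problems (1.1) with the given $L$, all closed convex sets $\Omega$ meeting $S$, and all initial points with $R>0$.

**Corollary 4.1.** *For every $N\ge1$,*

$$\frac c{N^{3/2}}\le\mathcal E_2(N)\le\frac{264}{N^{3/2}},\qquad\frac c{N\log(N+2)}\le\mathcal E_1(N)\le\frac{264}N.$$

*The same bounds hold if $y_N$ is replaced by the best convex combination of $y_1,\dots,y_N$. They also hold if the supremum is restricted to $H=\mathbb R^7$ and $\Omega\supset S$.*

*Proof.* For the upper bounds, use (3.2) with $\varepsilon=N^{-1/k}/12$. For the lower bounds, use Theorem 3.3. If $k=2$, put $B=\varepsilon^2N$. Then

$$1+\varepsilon N^2\le(1+\sqrt B)N^{3/2}\qquad\text{and}\qquad\inf_{B>0}\frac{1+B}{(1+\sqrt B)\log(2+B)}>0.$$

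If $k=1$, use $1+\varepsilon N^2\le N(1+\varepsilon N)$ and $\varepsilon<1$. □

Table 1 collects the rates. Its last column is attained with $\lambda_1L=N^{-1/k}/12$.

TABLE 1. Worst-case objective error under the best schedule.

| Method | Without projection | With projection |
|---|---|---|
| FB ($k=1$) | $O(N^{-2})$ | $N^{-1}$, up to a factor $\log(N+2)$ |
| FBF ($k=2$) | $O(N^{-2})$ | $\Theta(N^{-3/2})$ |

**Remark 4.1.** Setting $\theta_n=0$ for $n>N$ makes the optimal-order FBF schedule satisfy the hypotheses of [8, Theorem 3.1]. The dependence of its stepsize on $N$ cannot be avoided. If $\lambda_1L$ and $\mu$ are fixed, Theorem 3.3 gives a lower bound of order $1/(N\log N)$ for every schedule. For all $\varepsilon\in[N^{-2},1/12]$, the bounds (3.1) and (3.5) agree up to a factor $C\log(2+\varepsilon^kN)$.

**Remark 4.2.** The order $\varepsilon^k$ in Theorem 3.2 is sharp. Choose $\lambda_1,\mu,\rho_n$ as in Theorem 3.1, and take a constant inertia $\theta\in[0,1-12\varepsilon^k]$. Then (3.4) holds for $n\ge2$ with $t_n\equiv1/(1-\theta)$, and summation gives $\sum_n(F(y_n)-F^*)<\infty$.

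## 5. Conclusion

For prescribed inertia in $[0,1]$ and relaxation in $[r,2]$, the method of [8] can be tuned to the worst-case rate $N^{-3/2}$ and no further. Its projection prevents Nesterov's rate even when $\Omega$ contains all solutions. Its second forward step gains a factor $\sqrt N$, up to a logarithm, over the corresponding projected FB method. We have not determined whether the logarithm in (3.5) can be removed. Our lower bounds do not cover inertial parameters above one, relaxation parameters outside a fixed interval $[r,2]$, or inertia and relaxation chosen from the observed iterates.
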